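# From Relaxed Compatibility to Navigation Functions for Underactuated Systems in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the stable undesired equilibria of a safe controller can be removed without losing its Lyapunov certificate. We consider smooth control-affine systems with drift, any number of inputs, an open convex input set and state dimension at least four. We assume strong accessibility and a rank condition at controlled equilibria. Suppose that a compact safe set with smooth boundary carries a Morse control Lyapunov function, and that the target is a stabilizable critical point of this function. We prove that a navigation function for the target exists if and only if every local minimum can be safely steered to the target in open loop. Each spurious minimum is exchanged for a saddle of index two, and no periodic orbit is created. The initial function can be obtained from a Control Lyapunov Function (CLF) and a Control Barrier Function (CBF) that satisfy a nondegenerate form of *relaxed compatibility*. The navigation function then yields a Lipschitz filter that is safe, respects the input constraints and reaches the target from almost every safe state. We also apply the result to analytic mechanical systems with controllable rest points and effective damping. For the cart-pole we obtain a smooth swing-up law with four equilibria, the fewest that a navigation function can have.

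## 1 Introduction

A safety-critical controller has to keep the state in a prescribed set and bring it to a target. These requirements are commonly certified by a CBF and a CLF, and enforced together by a quadratic program [1]. The two certificates may conflict, and the closed loop can then have asymptotically stable equilibria away from the target [2]. Some conflict is unavoidable, since no Lipschitz feedback is safe and globally stabilizing around a bounded obstacle [3]. The joint certificates of [4, 5, 6] guarantee convergence from every interior safe state, and therefore do not cover such obstacles.

Wang, Margellos and Papachristodoulou [7] admit bounded obstacles through *relaxed compatibility*, which asks only for non-strict CLF and CBF inequalities on the boundary of the invariant set. Their filter confines all undesired equilibria to that boundary. They leave open the stability of these equilibria and the treatment of input constraints. The stability problem cannot be solved by tuning the filter. A spurious strict local minimum of the CLF on the safe set traps an open set of states under every safe controller that does not increase the CLF. The certificate itself has to change.

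For $\dot x=u$ the remedy is classical. Koditschek and Rimon [8] showed that every compact connected manifold with boundary has a *navigation function*: a Morse function that is maximal on the boundary and has a single local minimum. Such functions also serve fully actuated mechanical systems [9]. Their existence rests on cancelling spurious minima against saddles, which is in general impossible for an underactuated system (Example 1). Control Lyapunov–Morse functions for nonlinear systems have been sought numerically [10]. Other routes around the topological obstruction use driftless dynamics [11], density functions [12, 13], injected noise [14], or the structure of a particular plant [15]. To our knowledge, there is no general existence theorem for navigation functions in the presence of drift and underactuation.

In this work, we prove such a theorem in dimension $n\ge4$, under the rank conditions of Assumption 1. Once the system has some Morse certificate with the target as a stabilizable critical point, the only obstruction to a navigation function is a local minimum that no safe input can bring to the target. We then show that nondegenerate relaxed compatibility provides the initial certificate. Under these hypotheses, the stable boundary equilibria left open in [7] can be removed, within the input constraints, exactly when the open-loop problem is solvable. Table 1 compares this result with the closest ones.

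**Table 1.** Certificates for safe stabilization.

| Paper | Dynamics | Starting point | Bounded obstacles | Undesired equilibria |
|---|---|---|---|---|
| This work | Control-affine, $n\ge4$, Assumption 1 | Morse certificate and steerability | Allowed | Hyperbolic saddles |
| [7] | Control-affine | Relaxed compatible pair | Allowed | On the boundary, possibly stable |
| [5] | Control-affine | Strictly compatible pair | Excluded | None |
| [8, 9] | Fully actuated | Connected free space | Allowed | Hyperbolic saddles |

The idea of trading a critical point for one whose index is larger by two comes from the proof of the h-cobordism theorem [16, §8]. Our contribution is to carry out such a trade using only the vector fields that feedback can produce.

Section 2 collects preliminaries. The existence theorem is proved in Section 3. Section 4 applies it to relaxed compatible pairs and gives the filter. Section 5 contains further applications and examples, and Section 6 concludes.

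## 2 Preliminaries

### 2.1 Notation

Smooth means $C^\infty$. The state space $\mathcal X$ is an $n$-dimensional Riemannian manifold, for instance $\mathbb R^n$. For a vector field $F$, its flow is $\phi_t$, and $\mathcal L_FW=dW\cdot F$. The letters $c,C$ denote positive constants that may change from line to line.

The *index* of a hyperbolic equilibrium is its number of unstable eigenvalues. The equilibrium is a *sink* if the index is zero, and a *saddle* otherwise. The two nonconstant orbits that leave a saddle of index one are its *branches*. A set is *thin* if it is covered by countably many smooth images of manifolds of dimension at most $n-2$.

### 2.2 Barrier, Lyapunov & Navigation Functions

Consider the system
$$\dot x=f(x)+g(x)u,\qquad u\in\mathcal U,\tag{1}$$
where $f$ and $g=(g_1,\dots,g_m)$ are smooth, and $\mathcal U\subseteq\mathbb R^m$ is open and convex. Let $b$ be smooth with regular value $0$, and let $\mathcal B=\{b\ge0\}$ be compact.

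A *feedback* is a smooth map $k:\mathcal B\to\mathcal U$, and we write $F_k=f+gk$. It is *safe* if $\mathcal L_{F_k}b>0$ on $\partial\mathcal B$. The existence of a safe feedback is the strict CBF condition for $b$.

**Definition 1.** A smooth function $W:\mathcal B\to\mathbb R$ and a feedback $k$ form a *Morse pair* if $W=1$ on $\partial\mathcal B$, $W<1$ on $\mathrm{Int}(\mathcal B)$, the critical points of $W$ are interior and nondegenerate, and
$$\mathcal L_fW+\mathcal L_gW\,k\le-c\,|dW|^2\quad\text{on }\mathcal B.\tag{2}$$
If $x_\star$ is the only local minimizer of $W$, then $(W,k)$ is a *navigation pair* and $W$ is a *navigation function* for $x_\star$.

The feedback of a Morse pair is safe. For $\dot x=u$, the choice $k=-\nabla W$ satisfies (2), and we recover the notion of [8].

**Definition 2.** A state $x\in\mathrm{Int}(\mathcal B)$ is *steerable* to $x_\star$ if it can be taken into every neighbourhood of $x_\star$ along a trajectory of (1) in $\mathrm{Int}(\mathcal B)$. The inputs may be piecewise constant or, equivalently by approximation, smooth.

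### 2.3 Acyclic Flows

A vector field that leaves $\mathcal B$ forward invariant is *acyclic* if:

- it has finitely many equilibria in $\mathcal B$;
- every complete orbit in $\mathcal B$ converges to an equilibrium in each time direction;
- the nonconstant orbits joining equilibria form no cycle, where a homoclinic orbit counts as a cycle.

We use the inertia theorem in the following form. A matrix $J$ is hyperbolic if and only if $SJ+J^\top S\prec0$ for some symmetric $S$. Every such $S$ is invertible, and its number of negative eigenvalues is the number of unstable eigenvalues of $J$. The next two lemmas are standard.

**Lemma 1.** *Let $k$ be safe.*

*(i) If $F_k$ is acyclic, there is a smooth $L:\mathcal B\to\mathbb R$ with $\mathcal L_{F_k}L<0$ away from the equilibria.*

*(ii) The feedback $k$ belongs to a Morse pair $(W,k)$ if and only if $F_k$ is acyclic with hyperbolic equilibria. The equilibria are then the critical points of $W$, with the same indices.*

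*Proof.* (i) The equilibria form a Morse decomposition, so they are the whole chain recurrent set. The claim is then Conley's theorem [17] in its smooth form [18].

(ii) Let $(W,k)$ be a Morse pair. By (2), equilibria are critical points. At a critical point $p$ with Hessian $S$, the function $\mathcal L_{F_k}W$ attains its maximum $0$. Its first derivative gives $F_k(p)=0$. Its second derivative gives $SJ+J^\top S\prec0$ for $J=DF_k(p)$. Acyclicity follows from LaSalle's principle and the decrease of $W$.

Conversely, near each equilibrium $p$ take a quadratic form $P_p$ with $\mathcal L_{F_k}P_p\le-|x-p|^2$, and a cutoff $\chi_p$ equal to $1$ near $p$. For small $\varepsilon$, the function $W=L+\varepsilon\sum_p\chi_pP_p$ decreases at a rate at least $c$ times the squared distance to the equilibria. Differentiating as above gives $dW(p)=0$ and a nondegenerate Hessian. Thus (2) holds.

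To fix the boundary values, let $r$ be the time elapsed since leaving $\partial\mathcal B$. On a narrow collar replace $W$ by $(1-\chi(r))W+\chi(r)(C-r)$, where $\chi$ decreases from $1$ to $0$ and $C$ is large. Then add a constant. ∎

**Lemma 2.** *Let $F$ leave $\mathcal B$ forward invariant and have finitely many equilibria, and let $\mathcal L_FL<0$ elsewhere in $\mathcal B$. Fix small disjoint closed balls $N_p$ about the equilibria. Let $F'$ leave $\mathcal B$ forward invariant and be sufficiently $C^0$-close to $F$.*

*Then every complete $F'$-orbit in $\mathcal B$ either lies in one $N_p$, or lies in $N_p$ for all large negative times and in $N_{p'}$ for all large positive times, with $L(p')<L(p)$. In particular, if the equilibria are hyperbolic and $F'$ is $C^1$-close to $F$, then $F'$ is acyclic with hyperbolic equilibria.*

*Proof.* There is $\delta>0$ such that, for all nearby $F'$, crossing the shell between $\frac12N_p$ and $\partial N_p$ lowers $L$ by at least $3\delta$. Take balls $N_p'\subset\frac12N_p$ on which $|L-L(p)|<\delta$. Take $F'$ so close that $\mathcal L_{F'}L\le-c$ outside these balls.

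Every half-orbit in $\mathcal B$ then visits $\bigcup_pN_p'$. If an orbit leaves $N_p$ between a visit to $N_p'$ and its next visit to some $N'_{p'}$, then $L(p')<L(p)$. This can happen only finitely often, which proves the first claim. For the second, recall that a hyperbolic equilibrium persists under $C^1$-small perturbations as the largest invariant subset of a small fixed ball. ∎

## 3 Existence of Navigation Functions

### 3.1 Problem statement and motivating example

Given a Morse pair with spurious local minima, we seek a navigation pair on the same set $\mathcal B$ and with the same input set. The following example shows why the classical cancellation argument does not apply.

**Example 1.** Consider a pendulum on a cart, so that $n=4$ and $m=1$. A restoring force and damping on the cart give a Morse pair with two equilibria (Section 5.2). The hanging position is a sink, and the upright position has index one.

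Under any feedback, the pendulum is vertical at every equilibrium. Any two safe feedbacks are joined by a segment of safe feedbacks. By homotopy invariance of the degree, in every Morse pair the sum of $(-1)^{\text{index}}$ is $+1$ over the hanging equilibria and $-1$ over the upright ones.

Hence the hanging sink cannot be cancelled. At best it can be replaced by a saddle of even index. A navigation function for the upright position needs at least one hanging saddle and two upright saddles, so it has at least four critical points.

We call $(x,u)\in\mathrm{Int}(\mathcal B)\times\mathcal U$ a *controlled equilibrium* if $f(x)+g(x)u=0$. Its linearization is the pair $A=\partial_x(f+gu)(x)$, $B=g(x)$.

**Assumption 1.**

(i) *Strong accessibility.* The ideal generated by $g_1,\dots,g_m$ in the Lie algebra of $f,g_1,\dots,g_m$ has rank $n$ on $\mathrm{Int}(\mathcal B)$.

(ii) At every controlled equilibrium, $\operatorname{rank}[A\ \ B]=n$ and $\operatorname{rank}[B\ \ AB]\ge2$.

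For $n\ge2$, part (ii) is weaker than controllability of the linearizations. It implies that the controlled equilibria form an $m$-dimensional manifold $\mathcal E$.

**Theorem 1.** *Let $n\ge4$ and let Assumption 1 hold. Let $(W_0,k_0)$ be a Morse pair. Let $x_\star$ be a critical point of $W_0$, of index $j\ge0$, such that the linearization at $(x_\star,k_0(x_\star))$ is stabilizable. The following are equivalent:*

*(a) every local minimizer of $W_0$ is steerable to $x_\star$;*

*(b) every state in $\mathrm{Int}(\mathcal B)$ is steerable to $x_\star$;*

*(c) there is a navigation pair $(W,k)$ for $x_\star$.*

*In this case one can take $k=k_0$ near $\partial\mathcal B$, and arrange that the saddles of $W$ are exactly the following:*

- *the saddles of $W_0$ other than $x_\star$;*
- *$2j$ saddles arbitrarily close to $x_\star$;*
- *one saddle of index two arbitrarily close to each local minimizer of $W_0$ other than $x_\star$.*

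The proof occupies the rest of this section. We first turn a spurious sink into a saddle of index two and a saddle-node, which has a single outgoing orbit. We then redirect that orbit to the target and remove the saddle-node. The difficulty is that nearby orbits are carried part of the way and fall back, and they must not become recurrent.

### 3.2 Local Feedback Design

**Lemma 3.** *Let $p$ be an equilibrium of a Morse pair $(W,k)$. Let $(W_1,k_1)$ be smooth and defined near $p$, with $W_1(p)=W(p)$, $k_1(p)=k(p)$ and $\mathcal L_{F_{k_1}}W_1\le-c|x-p|^2$. Suppose that $Dk(p)$ and $Dk_1(p)$ are joined by a path of gains $K$ for which $A+BK$ is hyperbolic.*

*Then there is a Morse pair, with the same equilibria, that equals $(W_1,k_1)$ near $p$ and $(W,k)$ outside any prescribed neighbourhood of $p$.*

*Proof.* Put $p=0$ and take the path $K_\theta$ smooth. For each $\theta$, the symmetric solutions of $S(A+BK_\theta)+(A+BK_\theta)^\top S\prec0$ form a nonempty convex set, and the inequality is an open condition. A partition of unity therefore joins the two Hessians by a smooth path of solutions.

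Interpolating the higher-order terms linearly gives pairs $(W^\theta,k^\theta)$ from $(W,k)$ to $(W_1,k_1)$, with $\dot W^\theta\le-c|x|^2$ on a small ball independent of $\theta$. Substitute a smooth function $\theta(x)$ that equals $1$ near $0$, is supported in the ball and satisfies $|x||d\theta|\le\varepsilon$. A slowly varying function of $\log|x|$ will do. Since $\partial_\theta W^\theta=O(|x|^2)$ and $\dot x=O(|x|)$, the additional term in the derivative is $O(\varepsilon|x|^2)$. Take $\varepsilon$ small. ∎

We next reduce to a single input. Let $p$ be an equilibrium of a Morse pair whose linearization is stabilizable, with controllable subspace of dimension $d\ge1$. By Heymann's lemma [19], there are $K$ and $e\in\mathbb R^m$ such that $(A+BK,Be)$ has the same controllable subspace. This is the nonvanishing of a polynomial in $K$, so it holds for a dense set of gains. By Lemma 3, we may assume that it holds for $K=Dk(p)$.

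Near $p$ we now use only inputs in $k(x)+\mathbb Re$. Their gains are parametrized by the characteristic polynomial on the controllable subspace and a free vector. Moving the roots along straight lines to $\pm1$ shows that the hyperbolic gains of a given index form a connected set. Hence:

**(S)** *Lemma 3 applies to every feedback of this form for which $p$ is a hyperbolic equilibrium of the same index.*

Let $r\in\{1,2\}$ with $r\le d$. The controller form provides a linear output of relative degree $r$. Its zeros are $d-r$ freely chosen real numbers together with the uncontrollable modes, which are stable. Taking first integrals of $ge$ as all coordinates except $\sigma$ gives the normal forms [20], centred at $p$:
$$\dot\sigma=v,\qquad\dot\eta=q(\sigma,\eta)\qquad(r=1),\tag{3}$$
$$\dot\xi=\sigma-\xi,\qquad\dot\sigma=v,\qquad\dot\eta=q(\xi,\sigma,\eta)\qquad(r=2).\tag{4}$$
In (3) the output is $\sigma$. In (4), $\xi$ is a first integral of $ge$ whose differential at $p$ is the output, and $\sigma=\xi+\mathcal L_{F_k}\xi$. The eigenvalues of $\partial_\eta q(0)$ are the zeros. The scalar $v$ reparametrizes the input, and it is admissible when $|x|$ and $|v|$ are small.

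**Lemma 4.** *Let $p$ be an equilibrium of a Morse pair, of index $j\ge1$ and with stabilizable linearization. The pair can be changed in an arbitrarily small neighbourhood of $p$, keeping $k(p)$, so that $p$ has index $j-1$ and exactly two equilibria are added, both of index $j$.*

*Proof.* Stabilizability gives $j\le d$. Use (3) with $j-1$ positive zeros and all other zeros stable. Subtracting from $\eta$ the solution of $q(\sigma,\eta)=0$ gives $\dot\eta=Z(x)\eta+h(\sigma)v$. Take a quadratic form $P$, of index $j-1$, with $dP(\eta)Z(0)\eta\le-3|\eta|^2$.

Choose a compactly supported $\psi$ such that $\psi(\sigma)-\sigma^2/2$ has exactly three critical points, all nondegenerate, with the middle one at $0$. Let $\chi$ be a cutoff equal to $1$ near $\eta=0$. Set $U^0=-\sigma^2/2$ and
$$U^\varepsilon=U^0+\varepsilon^2\chi(\eta/\varepsilon)\psi(\sigma/\varepsilon),\qquad W^\varepsilon=W(p)+P(\eta)+\kappa U^\varepsilon,\qquad v=-\lambda\,\partial_\sigma U^\varepsilon.$$
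We have $|\partial_\eta U^\varepsilon|\le C|\eta|$ uniformly in $\varepsilon\ge0$. Choose $\kappa>0$ small and then $\lambda>0$ small. On a neighbourhood of $p$ independent of $\varepsilon$,
$$\dot W^\varepsilon\le-2|\eta|^2+C|\eta||v|-\frac\kappa\lambda v^2\le-|\eta|^2-v^2\le-c|dW^\varepsilon|^2.$$
For $\varepsilon=0$ the index is $j$, so (S) installs this pair near $p$. Then pass to a small $\varepsilon>0$. The critical points are given by $\eta=0$ and $v=0$, and their indices are $j,\ j-1,\ j$. ∎

The next lemma provides the planar dynamics that will replace a sink.

**Lemma 5.** *For every $\lambda>0$ there is a smooth function $v_0(\xi,\sigma)$, equal to $-\lambda\sigma$ outside a compact set, such that the system $\dot\xi=\sigma-\xi$, $\dot\sigma=v_0$ has the following properties.*

*(a) Its equilibria are a hyperbolic source at $(-2,-2)$ and the point $(-1,-1)$, near which $v_0=-(\sigma+1)^2$.*

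*(b) $v_0\ge0$ on the line $\sigma=-1$.*

*(c) Exactly one nonconstant orbit $\Gamma_0$ leaves $(-1,-1)$, and it enters $\{\sigma>-1\}$.*

*(d) Every bounded half-orbit converges to an equilibrium.*

*Proof.* Let $\mathcal I$ be the segment from $(-2,-2)$ to $(-3/2,-1)$. In addition to (b) and the two prescribed formulas, we require:

- $v_0=4(\sigma+2)-6(\xi+2)$ near $\mathcal I$;
- $v_0(s,s)>0$ for $s<-2$, and $v_0(s,s)<0$ for $s>-2$, $s\ne-1$.

These conditions are convex and locally compatible, so a partition of unity gives $v_0$. The eigenvalues at $(-2,-2)$ are $1$ and $2$, and the rest of $\mathcal I$ is part of an orbit leaving this point. This proves (a) and (b). Forward orbits are bounded, since $\max\{|\xi|/2,|\sigma|\}$ decreases when it is large.

(c) Near $(-1,-1)$ we have $\dot\sigma=-(\sigma+1)^2$ and $\frac d{dt}(\xi-\sigma)=-(\xi-\sigma)+(\sigma+1)^2$. So there is a unique outgoing orbit, and it starts in $\{\sigma<\xi<-1\}$.

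While $\sigma<\xi$, the coordinate $\xi$ decreases. If this continued forever, the orbit would converge to an equilibrium with $\xi<-1$. That is the source, which is impossible. Hence $\Gamma_0$ reaches the diagonal at a point with $\xi<-1$ and $v_0\ge0$. So it crosses the diagonal at a point with $\xi<-2$.

The orbit is now in the region bounded by the half-line $\{\sigma=\xi<-2\}$, the segment $\mathcal I$ and the line $\sigma=-1$. There $\xi$ increases, so by the same argument the orbit must leave the region. The field points inward on the half-line, and $\mathcal I$ belongs to other orbits. Thus $\Gamma_0$ enters $\{\sigma>-1\}$.

(d) By (b), no orbit leaves $\{\sigma>-1\}$. Every limit set therefore lies in one of the two closed half-planes bounded by $\sigma=-1$. By the Poincaré–Bendixson theorem, a limit set that is not an equilibrium is a periodic orbit or contains an orbit joining equilibria of that limit set.

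The source lies in no such set, so the joining orbit would be $\Gamma_0$. This is impossible, because $\Gamma_0$ meets both open half-planes. A periodic orbit encloses an equilibrium. It would therefore lie in $\{\sigma\le-1\}$ and enclose the source, and so it would meet $\mathcal I$. This is also impossible. ∎

### 3.3 From Open-Loop Trajectories to Feedback

In this subsection Assumption 1 holds, $k$ is a safe feedback, and $F=F_k$. A *path* is a solution $\gamma:[0,T]\to\mathrm{Int}(\mathcal B)$ of
$$\dot\gamma=F(\gamma)+g(\gamma)w(t),\qquad k(\gamma)+w\in\mathcal U,\tag{5}$$
with $w$ smooth. To *perturb* a path is to keep $\gamma(0)$ and add to $w$ a smooth function that is compactly supported in $(0,T)$ and arbitrarily small in the supremum norm.

A path is *regular* on $(t_1,t_2)$ if the linearization of (5) along it is controllable on that interval. Regularity is an open condition on $w$. It provides smooth functions $w^1,\dots,w^n$, supported in $(t_1,t_2)$, with the following property. Under the input $w+\sum_i\theta_iw^i$, the map $\theta\mapsto\gamma(t)$ is a local diffeomorphism near $\theta=0$ for every $t\ge t_2$. The first part of the next lemma is well known; see [21] for a stronger statement in the analytic case.

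**Lemma 6.** *(i) A path can be made regular on any given interval by a perturbation supported in that interval.*

*(ii) Given $t_0\in(0,T]$, a path can be perturbed so that $\gamma([t_0,T])$ misses a given thin set and $\gamma(T)$ misses a given null set.*

*Proof.* (i) Fix a time $t'$ in the interval and a small ball about $w(t')$. For $\nu$ in this ball, the fields $\partial_t+F+g\nu$ have Lie rank $n+1$ on $\mathbb R\times\mathrm{Int}(\mathcal B)$. By Krener's theorem [22], some concatenation of their flows, of arbitrarily short duration, has rank $n+1$ as a function of the individual durations.

Use this piecewise constant input in place of $w$ just after $t'$. With the total duration fixed, the endpoint has rank $n$ as a function of the switching times. Each of these derivatives is a vector in the range of $g$, transported by the linearized flow. Hence the controllability Gramian is nonsingular. It remains so when the jumps are smoothed over very short intervals.

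(ii) Make the path regular on $(0,t_0)$. The values of $\gamma(t_0)$ from which the path later meets the thin set are covered by countably many smooth images of manifolds of dimension at most $n-1$. Those from which it ends in the null set form a null set. So almost every small $\theta$ works. ∎

The assumption $n\ge4$ is needed in the following lemma.

**Lemma 7.** *Let $n\ge4$, and let $\mathcal K\subset\mathrm{Int}(\mathcal B)$ be a compact set such that, for some $T_0$,*
$$\phi_r(\mathcal K)\cap\mathcal K=\emptyset\quad\text{for all }r\ge T_0.\tag{6}$$
*Every path in $\mathrm{Int}(\mathcal K)$ with $w=0$ near $0$ and $T$ can be perturbed so that*
$$F(\gamma(t))+\tau\,g(\gamma(t))w(t)\ne0\quad\text{for all }t\in[0,T],\ \tau\in[0,1],\tag{7}$$
$$\phi_r(\gamma(t))\ne\gamma(s)\quad\text{for all }r\ge0,\ 0\le s<t\le T.\tag{8}$$

*Proof.* By (6), $\mathcal K$ contains no equilibrium and no periodic point.

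*Condition (7).* The pairs $(x,w)$ that violate it belong to
$$\mathcal N=\{(x,(u-k(x))/\tau):(x,u)\in\mathcal E,\ \tau>0\},$$
which is a smooth image of an $(m+1)$-dimensional manifold. Let $I\subset(0,T)$ be a compact interval containing the support of $w$. Make the path regular on an interval before $I$, with parameters $\theta\in\mathbb R^n$. Also add $\chi(t)\nu$ to the input, where $\nu\in\mathbb R^m$ and $\chi$ is a cutoff equal to $1$ on $I$.

For $t\in I$, the map $(\theta,\nu)\mapsto(\gamma(t),w(t))$ is a local diffeomorphism. The parameters for which this pair meets $\mathcal N$ at some $t\in I$ are covered by countably many smooth images of manifolds of dimension $m+2<m+n$. They form a null set. For $t\notin I$ the input $w$ is small and $F\ne0$. Hence (7) holds for almost all small parameters. It persists under further perturbation.

*Condition (8) for nearby times.* We claim that there is $\delta>0$ such that (8) holds for $t-s\le\delta$ and all inputs close to $w$. Otherwise there are $w_i\to w$ and $t_i-s_i\downarrow0$ with $\phi_{r_i}(\gamma_i(t_i))=\gamma_i(s_i)$. By (6), $r_i\le T_0$. Along a subsequence $t_i\to t$, and $r_i\to0$ because $\gamma(t)$ is not periodic. In a chart,
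$$0=r_iF(\gamma(t))+(t_i-s_i)\dot\gamma(t)+o(r_i+t_i-s_i).$$
Dividing by $r_i+t_i-s_i$ and passing to a limit contradicts (7).

*Condition (8) for distant times.* Divide $[0,T]$ into intervals shorter than $\delta/2$ and make the path regular on each. Collect all the resulting parameters in a vector $\theta$. If $t-s>\delta$, then $[s,t]$ contains one of the intervals. Its parameters move $\phi_r(\gamma(t))$ in all $n$ directions and leave $\gamma(s)$ fixed.

The solutions $(r,s,t,\theta)$ of $\phi_r(\gamma(t))=\gamma(s)$ with $t-s>\delta$ therefore form a manifold, possibly with corners, of dimension
$$\dim\theta+3-n<\dim\theta.$$
Almost every small $\theta$ lies outside its projection. ∎

**Lemma 8.** *For the path obtained in Lemma 7, there is a feedback $k'$, with $\mathcal T=\operatorname{supp}(k'-k)\subset\mathcal K$, such that:*

*(i) the backward $F$-orbit of $\gamma(0)$, the path $\gamma$ and the forward $F$-orbit of $\gamma(T)$ together form an orbit of $F_{k'}$;*

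*(ii) every orbit of $F_{k'}$ meets $\mathcal T$ only during a bounded set of times.*

*Proof.* By (7) and (8), $\gamma$ is an embedding. Choose a smooth $\bar w$ with $\bar w(\gamma(t))=w(t)$, and a compact interval $I\subset(0,T)$ containing the support of $w$. Let $\chi_i$ be cutoffs with values in $[0,1]$, equal to $1$ on $\gamma(I)$ and supported within distance $1/i$ of it.

For large $i$, the map $k_i=k+\chi_i\bar w$ is a feedback, because $\mathcal U$ is open and convex. The path $\gamma$ is a trajectory of $F_{k_i}$. The two half-orbits in (i) miss $\gamma(I)$ by (8). By (6), they are outside $\mathcal K$ at all times of absolute value at least $T_0$. So (i) holds for large $i$.

Suppose that (ii) fails for infinitely many $i$. Then $F_{k_i}$ has an orbit that starts in $\operatorname{supp}\chi_i$ and returns there after time $i$. Between visits it follows $F$, so by (6) each absence lasts at most $T_0$. By the Arzelà–Ascoli theorem and weak-* compactness, a subsequence converges to a Lipschitz curve $x:[0,\infty)\to\mathcal B$ with
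$$\dot x=F(x)+\tau(r)\,g(x)\bar w(x),\qquad 0\le\tau(r)\le1.$$
The closed set $\mathcal J=\{r:x(r)\in\gamma([0,T])\}$ contains $0$, its gaps have length at most $T_0$, and $\tau=0$ outside it. Define $\vartheta(r)=\gamma^{-1}(x(r))$ on $\mathcal J$ and extend it affinely over the gaps. This is a Lipschitz function with values in $[0,T]$.

At almost every $r\in\mathcal J$ we have $\dot x=\dot\vartheta\,\dot\gamma(\vartheta)$. Both $\dot x$ and $\dot\gamma$ lie on the segment in (7), which stays at a positive distance from $0$. Therefore $\dot\vartheta\ge c$.

On a gap, $x$ follows $F$, so $\vartheta$ does not decrease by (8). Since $\mathcal K$ contains no equilibrium or periodic point, $\operatorname{dist}(\phi_r(y),y)\ge cr$ for $y\in\mathcal K$ and $0\le r\le T_0$. As $\gamma$ is Lipschitz, $\dot\vartheta\ge c$ on the gaps as well. Thus $\vartheta$ is unbounded, a contradiction. ∎

### 3.4 Elimination of Stable Equilibria

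**Theorem 2.** *Let $n\ge4$ and let Assumption 1 hold. Let $z\ne x_\star$ be sinks of a Morse pair $(W,k)$, and let $z$ be steerable to $x_\star$. Then there is a Morse pair in which $z$ is replaced by a saddle of index two arbitrarily close to $z$. The other equilibria, their indices and the feedback near $\partial\mathcal B$ are unchanged.*

*Proof.* We use the following observation twice.

**(O)** Let $\mathcal D$ be an open union of orbits on which the flow converges locally uniformly to finitely many equilibria. Suppose that $\mathcal D$ contains the branches of all index-one saddles. Let $\Omega$ be the union of $\mathcal D$ and the stable manifolds of these saddles. Let $\Sigma$ consist of the limit equilibria, these saddles and their branches. Then $\Omega$ is open, $\Sigma$ is compact and thin, and $\Sigma$ attracts compact subsets of $\Omega$ uniformly.

Indeed, an orbit that comes close to an index-one saddle either converges to it, or stays close to it and then follows one of its branches inside $\mathcal D$.

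*Step 1: The feedback near $z$.*

The linearization at $z$ is stabilizable, and $d\ge2$ by Assumption 1. Use (4) with stable zeros. Choose an inner product for $\eta$ such that the symmetric part of $\partial_\eta q$ is at most $-2\mu<0$ near $0$. Choose $M$ such that, near $0$,
$$\langle\eta,q\rangle\le-\mu|\eta|^2\quad\text{whenever }|\eta|\ge M\max\{|\xi|/2,|\sigma|\}.$$
Put $\rho=\max\{|\xi|/2,\ |\sigma|,\ |\eta|/M\}$ and $Q_r=\{\rho\le r\}$.

Let $J_0$ be the Jacobian at $0$ of $(\dot\xi,\dot\eta)$ with respect to $(\xi,\eta)$, and fix $\lambda>\|J_0\|+2$. By (S), we may assume that $v=-\lambda\sigma$ on a small box $Q_{r_0}$. On this box $\rho$ decays exponentially.

For a suitable constant vector $a$, the variable $y=(\xi,\eta)-\sigma a$ satisfies $\dot y=J_0y+O(|x|^2)$. Shrink $r_0$ so that $|\dot y|\le(\|J_0\|+1)|y|$ in the cone
$$\mathcal C=\{x\in\mathrm{Int}(Q_{r_0}):|\sigma|<|y|\}.$$
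Then $\mathcal C$ is forward invariant, and $|\sigma|/|y|$ decays in it at least like $e^{-t}$. An orbit that converges to $z$ without entering $\mathcal C$ is $O(e^{-\lambda t})$. It therefore lies on the strong stable manifold of $z$, which is a curve.

Let $\mathcal D$ be the set of states whose orbit enters $\mathcal C$ or converges to a sink other than $z$. This set is open and has full measure.

*Step 2: Placing the branches in $\mathcal D$.*

We treat the branches one at a time. Take a short arc of a branch, close to its saddle. Take a small neighbourhood $N$ of the arc that avoids $Q_{r_0}$, the equilibria and the branches already treated.

The arc is a path with $w=0$. By Lemma 6, we can perturb it to end in $\mathcal D$. Since $W$ still has negative derivative along it, we can write $w(t)=\bar w(W(\gamma(t)))$. Here $\bar w$ is smooth and supported between the values of $W$ at the two ends.

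Add $\chi\cdot(\bar w\circ W)$ to the feedback, where $\chi$ is a cutoff supported in $N$ and equal to $1$ near the arc. For small $w$, inequality (2) persists. The new branch follows $\gamma$ and then the unchanged orbit of its endpoint.

We keep the names $k$, $F$ and $\mathcal D$ after these changes. Now (O) gives sets $\Omega$ and $\Sigma$. The complement of $\Omega$ lies in the strong stable curve of $z$ and the stable manifolds of saddles of index at least two. It is therefore thin. Note that $z\notin\Omega$.

*Step 3: An escape trajectory.*

The states that can be taken into the basin of $x_\star$ form an open set containing $z$. So there is a path $\gamma_0$ from $z$ into this basin that lies in $\mathrm{Int}(Q_{r_0})$ and has $\dot\sigma>0$ on a short interval $[0,t_0]$. By Lemma 6, we may assume that $\gamma_0([t_0,T])$ has a compact neighbourhood $\mathcal K_0\subset\Omega\cap\mathrm{Int}(\mathcal B)$. Let $u_0(t)$ be the input of (1) that generates $\gamma_0$.

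By (O), the set $\mathcal K_0^+=\Sigma\cup\bigcup_{t\ge0}\phi_t(\mathcal K_0)$ is compact. We claim that
$$|\sigma(x)|=o(|x|)\quad\text{as }x\to z\text{ within }\mathcal K_0^+.\tag{9}$$
Take $r_1<r_0$ with $Q_{r_1}\cap\mathcal K_0=\emptyset$. The set $\mathcal K_0^+\cap\partial Q_{r_1}$ is a compact subset of $\mathcal D$, so all its orbits are in $\mathcal C$ after a common time $t_1$. Every $x\ne z$ in $\mathcal K_0^+\cap Q_{r_1}$ is reached from this set after some time $t$, and $t\to\infty$ as $x\to z$. For $t\ge t_1$ we have $|\sigma|\le e^{-(t-t_1)}|y|$, which proves (9).

*Step 4: Replacing the sink.*

Take $v_0$ from Lemma 5. Choose $R>2$ such that $v_0=-\lambda\sigma$ whenever $\max\{|\xi|/2,|\sigma|\}\ge R$. Let $\chi$ be a cutoff equal to $1$ for $|\eta|\le MR$ and to $0$ for $|\eta|\ge2MR$. For small $\varepsilon>0$ set
$$v=\bigl(1-\chi(\eta/\varepsilon)\bigr)(-\lambda\sigma)+\chi(\eta/\varepsilon)\,\varepsilon\,v_0(\xi/\varepsilon,\sigma/\varepsilon).\tag{10}$$
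This changes the feedback only in $Q_{2R\varepsilon}$, and only by $O(\varepsilon)$. Call the new closed-loop field $F_1$.

The function $\rho$ still decays exponentially while $\rho\ge R\varepsilon$. So $Q_{R\varepsilon}$ is forward invariant, absorbs $Q_{r_0}$ and contains every complete orbit in $Q_{r_0}$. In $Q_{R\varepsilon}$, the rescaled planar system of Lemma 5 drives the uniformly contracting equation for $\eta$. Hence each bounded complete planar orbit has exactly one complete lift in this box, and half-orbits in the box converge to equilibria. We draw the following conclusions.

- The sink $z$ is replaced by a degenerate equilibrium $z_1$ over $(-\varepsilon,-\varepsilon)$ and a hyperbolic equilibrium $z_2$ of index two over $(-2\varepsilon,-2\varepsilon)$.
- Near $z_1$ we have $\dot\sigma=-(\sigma+\varepsilon)^2/\varepsilon$.
- The set $\mathcal H=\{x\in\mathrm{Int}(Q_{r_0}):\sigma>-\varepsilon\}$ is forward invariant, since (10) is nonnegative when $\sigma=-\varepsilon$. Its orbits converge to $z_1$. By the formula for $\dot\sigma$, the convergence is locally uniform.
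- Exactly one nonconstant orbit $\Gamma$ leaves $z_1$, and it enters $\mathcal H$.
- Every complete $F_1$-orbit in $\mathcal B$ converges in both time directions. Since $Q_{r_0}$ is forward invariant, the only cycle is the homoclinic orbit $\Gamma$.

Let $\mathcal D_1$ be the set of states whose $F_1$-orbit enters $\mathcal H$ or converges to a sink. By (9), for small $\varepsilon$,
$$\mathcal K_0^+\cap Q_{2R\varepsilon}\subset\mathcal H.$$
Consequently, a branch or an orbit from $\mathcal K_0$ is either unchanged or lies in $\mathcal H$ when it first reaches $Q_{2R\varepsilon}$. So (O) applies to $F_1$ and $\mathcal D_1$. It gives sets $\Omega_1\supset\mathcal K_0\cup\mathcal H$ and $\Sigma_1$. The equilibria in $\Sigma_1$ are the remaining sinks, $z_1$ and the index-one saddles. The orbit $\Gamma$ does not meet $\Sigma_1$.

*Step 5: Redirecting $\Gamma$.*

Apply the input $u_0$ from a point of $\Gamma\cap\mathcal H$. This point is within $O(\varepsilon)$ of $z$, so for small $\varepsilon$ the trajectory is close to $\gamma_0$. On $[0,t_0]$ it has $\dot\sigma>0$ and stays in $\mathcal H$. It then stays in $\mathcal K_0$ and ends in the basin of $x_\star$. We now fix $\varepsilon$.

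Write this trajectory in the form (5) with $F=F_1$, and cut $w$ off to zero very near both ends. The resulting path still lies in the open set $\Omega_1$ and ends in the basin of $x_\star$. It begins with an arc of $\Gamma$, which misses $\Sigma_1$. By Lemma 6, we can perturb it to miss $\Sigma_1$ altogether.

The path then has a compact neighbourhood $\mathcal K\subset(\Omega_1\cap\mathrm{Int}(\mathcal B))\setminus\Sigma_1$. By (O), $\mathcal K$ satisfies (6) for $F_1$. Lemmas 7 and 8 give a closed-loop field $F_2$, equal to $F_1$ outside a compact set $\mathcal T\subset\mathcal K$, in which the unique orbit leaving $z_1$ converges to $x_\star$.

We check that $F_2$ is acyclic. By Lemma 8(ii), its equilibria are those of $F_1$. Each complete orbit agrees with $F_1$-orbits for large positive and large negative times, so it converges in both directions.

The orbits leaving equilibria in $\Sigma_1$ are the unchanged branches, which end at sinks or at $z_1$, and the orbit from $z_1$ to $x_\star$. So no cycle passes through an equilibrium in $\Sigma_1$. An orbit that meets $\mathcal T$ follows $F_1$ from a point of $\Omega_1$ after its last visit, and therefore ends in $\Sigma_1$. Any cycle would thus avoid both $\mathcal T$ and $z_1$. It would be a cycle of $F_1$ other than $\Gamma$, and there is none.

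*Step 6: Removing $z_1$.*

Take a function $L$ for $F_2$ from Lemma 1(i). Subtract $\delta\chi_1$ from $v$, where $\delta>0$ and $\chi_1$ is a cutoff supported near $z_1$ and equal to $1$ on a small ball $N_{z_1}$. On this ball $\dot\sigma\le-\delta$, so it contains no half-orbit.

The field is unchanged near the other equilibria, which are hyperbolic. For small $\delta$, Lemma 2 shows that the new field is acyclic and has exactly these equilibria. Lemma 1(ii) provides the required Morse pair. ∎

*Proof of Theorem 1.* Clearly (b) implies (a). Assume (a). Apply Lemma 4 at $x_\star$ a total of $j$ times. This makes $x_\star$ a sink and adds $2j$ saddles. Then apply Theorem 2 to each of the other sinks in turn, noting that steerability does not depend on the feedback. This gives (c) and the list of saddles.

If (c) holds, the complement of the basin of $x_\star$ is a finite union of stable manifolds of saddles, and so it is a null set. By Lemma 6(ii), every interior state can be taken into the basin. This gives (b). ∎

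## 4 Filter Design from a Relaxed Compatible Pair

Let $x_\star\in\mathrm{Int}(\mathcal B)$, and suppose that a safe feedback $k_b$ exists. Let $V$ be a smooth CLF on $\mathcal B$ in the following sense: $V$ has a nondegenerate minimum at $x_\star$, and some feedback $k_V$ satisfies
$$\mathcal L_{F_{k_V}}V\le-c\operatorname{dist}(x,x_\star)^2\quad\text{on }\mathcal B.$$
With smooth data, relaxed compatibility [7] asks for a feedback $k_c$ such that
$$\mathcal L_{F_{k_c}}b\ge0,\qquad\mathcal L_{F_{k_c}}V\le0\qquad\text{on }\partial\mathcal B.\tag{11}$$
Let $\mathcal P$ be the set of *contact points*, that is, points of $\partial\mathcal B$ where $dV=\mu\,db$ with $\mu>0$. At these points both inequalities in (11) must be equalities.

**Definition 3.** The pair $(V,b)$ is *nondegenerate relaxed compatible* if every contact point is a nondegenerate critical point of $V|_{\partial\mathcal B}$, and (11) holds with
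$$\mathcal L_{F_{k_c}}b-\mathcal L_{F_{k_c}}V\ge c\operatorname{dist}(x,\mathcal P)^2\quad\text{on }\partial\mathcal B.\tag{12}$$
If $\mathcal P$ is empty, the distance is read as $1$.

This is stronger than the condition in [7]. It asks that the slack vanish only where it must, and only to second order. For $\dot x=u$ with unconstrained input, it holds whenever $V|_{\partial\mathcal B}$ is a Morse function. One takes the negative tangential gradient of $V$ and adds a small inward component comparable to $\operatorname{dist}(x,\mathcal P)^2$.

**Theorem 3.** *Let $n\ge4$ and let Assumption 1 hold. Let $V$ and $b$ be as above and nondegenerate relaxed compatible. A navigation pair for $x_\star$ exists if and only if every local minimizer of $V$ on $\mathcal B$ has a neighbourhood whose points in $\mathrm{Int}(\mathcal B)$ are all steerable to $x_\star$.*

*In this case the pair can be chosen with exactly one saddle for each contact point, arbitrarily close to that point.*

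*Proof.* We construct a Morse pair and apply Theorem 1. Only the boundary values of $k_c$ and $k_b$ matter, so we may assume that both equal $k_V$ near $x_\star$. In the spirit of the activation function of [7], set
$$k_0=\frac{k_c+\Lambda b\,k_V}{1+\Lambda b},\qquad F_0=F_{k_0}.$$
The field $F_0$ leaves $\mathcal B$ forward invariant. By (11), $\mathcal L_{F_{k_c}}V\le Cb$ on $\mathcal B$. So for large $\Lambda$ we have $\mathcal L_{F_0}V\le-cb$ outside a neighbourhood of $x_\star$ on which $k_0=k_V$. We also have $\mathcal L_{F_0}b\ge-Cb$.

Let $\psi$ be a cutoff equal to $1$ near $\partial\mathcal B$ and to $0$ on that neighbourhood. For small $\nu>0$, these bounds and (12) show that $L=V-\nu\psi b$ satisfies $\mathcal L_{F_0}L<0$ outside the finite set $\mathcal P\cup\{x_\star\}$.

Let $p\in\mathcal P$. The function $E=V-\mu b$ has a critical point at $p$. Its Hessian $S$ on $T_p\partial\mathcal B$ is the Hessian of $V|_{\partial\mathcal B}$. By (11) and (12),
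$$\mathcal L_{F_0}E\le-c|x-p|^2\quad\text{on }\partial\mathcal B\text{ near }p.\tag{13}$$
The vector $F_0(p)$ is tangent to $\partial\mathcal B$. Differentiating (13) along the boundary gives $SF_0(p)=0$, so $p$ is an equilibrium.

Put $J=DF_0(p)$. The restriction of $\mathcal L_{F_0}b$ to $\partial\mathcal B$ is minimal at $p$, so $db\,J=-\alpha\,db$ for some $\alpha\in\mathbb R$. Thus $T_p\partial\mathcal B$ is $J$-invariant. Moreover $dV\,J=-\alpha\mu\,db$, and $\mathcal L_{F_0}V\le-cb$ gives $\alpha>0$. The second-order part of (13) gives $SJ+J^\top S\prec0$ on $T_p\partial\mathcal B$. Hence $p$ is hyperbolic, and its index is that of $V|_{\partial\mathcal B}$.

The feedback $(1-\varepsilon)k_0+\varepsilon k_b$ is safe. For small $\varepsilon>0$, Lemma 2 shows that its field is acyclic with hyperbolic equilibria. Extending the fields slightly beyond $\mathcal B$, each $p\in\mathcal P$ continues to an equilibrium $p_\varepsilon$ with
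$$\alpha\,b(p_\varepsilon)=\varepsilon\,\mathcal L_{F_{k_b}}b(p)+O(\varepsilon^2)>0.$$
So $p_\varepsilon$ is interior. Lemma 1(ii) gives a Morse pair with equilibria $x_\star$ and the points $p_\varepsilon$. Its sinks other than $x_\star$ correspond to the local minimizers of $V$ on $\mathcal B$ that lie in $\mathcal P$. Theorem 1 completes the proof. ∎

A navigation pair $(W,k)$ gives a filter with a single constraint. Let $\pi:\mathcal B\to\mathcal U$ be a Lipschitz nominal controller. Let $\psi:\mathcal B\to[0,1]$ be smooth, vanish near the critical points of $W$, and equal $1$ outside arbitrarily small neighbourhoods of them. With $\omega=-\frac12\mathcal L_{F_k}W$, define
$$u^*=k+s\,\psi\,(\pi-k),\qquad s=\frac{\omega}{\max\{\omega,\ \psi\,\mathcal L_gW(\pi-k)\}},\tag{14}$$
and set $u^*=k$ at the critical points. Here $s$ is the largest number in $[0,1]$ for which $\dot W\le-\omega$. In particular, $u^*=\pi$ wherever $\psi=1$ and $\pi$ satisfies this inequality.

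**Corollary 1.** *For any navigation pair, the filter (14) is Lipschitz and takes values in $\mathcal U$. It renders $\mathcal B$ forward invariant and $x_\star$ locally exponentially stable. Every trajectory in $\mathcal B$ converges to a critical point of $W$, and the limit is $x_\star$ for an open set of initial states of full measure.*

*Proof.* The denominator in (14) is bounded away from zero on the support of $\psi$, and $\mathcal U$ is convex. The inequality $\dot W\le-\omega$ gives invariance and convergence. Near the critical points $u^*=k$. So $x_\star$ is a hyperbolic sink, and the local stable sets of the saddles are manifolds of positive codimension. Their preimages under the locally bi-Lipschitz flow are null sets. ∎

By Lemma 2, the corresponding properties of $u=k$ also persist under $C^1$-small errors in $f$ and $g$, with the equilibria slightly displaced.

## 5 Applications and Examples

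### 5.1 Mechanical Systems

Consider a frictionless analytic mechanical system on a connected configuration manifold of dimension at least two. Its energy $H$ is the sum of a kinetic and a potential term, and the inputs are external forces. Assume that the potential is proper and bounded below, with finitely many critical points, all nondegenerate. The corresponding states with zero velocity are the *rest points*.

**Corollary 2.** *Suppose that the linearization at every rest point is controllable, and that the rest points are the only free motions along which $\mathcal L_gH\equiv0$. Let $x_\star$ be any rest point and $\mathcal U$ any open ball about $0$.*

*Then there are a compact domain $\mathcal B$, containing any prescribed compact set, and a smooth feedback $k:\mathcal X\to\mathcal U$ such that every trajectory enters $\mathcal B$ and $k|_{\mathcal B}$ belongs to a navigation pair for $x_\star$.*

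*Proof.* Choose $h$ so that one component of $\{H<h\}$ contains the rest points and the prescribed set. Shrink $\mathcal U$ until every controlled equilibrium in $\{H\le h+1\}$ is close enough to a rest point to have a controllable linearization.

With $y=(\mathcal L_gH)^\top$ and small $\varepsilon>0$, use the damping feedback $k_0=-\varepsilon y/\sqrt{1+|y|^2}$ of Jurdjevic–Quinn type [23]. By analyticity and the hypothesis, $H$ strictly decreases along every nonconstant orbit. So all trajectories converge to rest points, and there are no cycles.

At a rest point let $S$ be the Hessian of $H$. Then $SA+A^\top S=0$, and the closed-loop Jacobian is $J=A-\varepsilon BB^\top S$. If $\zeta$ is an eigenvector of $J$ with imaginary eigenvalue, then
$$0=\zeta^*(SJ+J^\top S)\zeta=-2\varepsilon|B^\top S\zeta|^2.$$
So $S\zeta$ is an eigenvector of $A^\top$ annihilated by $B^\top$, which contradicts controllability. Hence the rest points are hyperbolic.

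The average $\bar H=\frac1\tau\int_0^\tau H\circ\phi_t\,dt$ along the damped flow has negative derivative away from the rest points. For small $\tau$, the function $b=h-\bar H$ on $\{H<h+1\}$ defines a compact set $\mathcal B\supset\{H\le h\}$ on which $k_0$ is safe. Lemma 1(ii) gives a Morse pair.

Strong accessibility holds near the rest points. For analytic systems its rank is constant along trajectories [24], so it holds everywhere. The free flow preserves the finite Liouville volume of $\{H<h\}$, so its recurrent points are dense there. An analytic system with this property, full Lie rank and $0\in\mathrm{Int}(\mathcal U)$ is controllable on a connected manifold [25]. Applied to the chosen component, this gives condition (a) of Theorem 1. The new feedback equals $k_0$ near $\partial\mathcal B$ and is extended by $k_0$. ∎

### 5.2 Cart-Pole

We return to Example 1. Let $r\in(-\ell,\ell)$ be the cart position and $\theta$ the pendulum angle. Apply by feedback the force of the wall potential $r^2/(\ell^2-r^2)$, and regard the remaining force as the input.

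There are two rest points, hanging and upright, and both linearizations are controllable. Along a free motion with $\dot r\equiv0$, the force on the cart is constant. The balance of horizontal momentum then makes $\frac{d^2}{dt^2}\sin\theta$ constant. Since $\sin\theta$ is bounded, $\theta$ is constant, so the motion is a rest point.

Corollary 2 applies with $j=1$. It gives a smooth static feedback that keeps the cart on the rail and swings the pendulum up from almost every state. The closed loop has one sink, two saddles of index one and one saddle of index two, and every trajectory converges to one of them. This attains the lower bound of Example 1.

### 5.3 A System Without a Morse Pair

The initial Morse pair cannot be dropped from Theorem 1. On $\mathbb T^2\times\mathbb R^2$, with $\mathcal B=\{|y|\le1\}$ and $|u|<1/2$, consider
$$\dot\varphi=-\sin\varphi+u_1,\qquad\dot\theta=1-\cos\varphi+u_2,\qquad\dot y=-y+(u_3,u_4).$$
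Assumption 1 holds, every feedback is safe, the origin is stabilizable, and every interior state is steerable to it.

Under any feedback, trajectories leave the strip $\cos\varphi\le0$ transversally through both of its sides. The states that exit through each side form disjoint nonempty open subsets of the connected strip. So some trajectory stays in the strip forever. It has $\dot\theta>1/2$ and does not converge. Hence no Morse pair exists.

## 6 Conclusion

We have shown that, in dimension at least four and under Assumption 1, the spurious minima of a Morse certificate can be removed exactly when they can be safely steered to the target. The resulting feedback is smooth and static, respects open convex input constraints, and has only hyperbolic saddles as undesired limit sets. Nondegenerate relaxed compatible pairs and damped mechanical energies both provide the initial certificate.

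The proof establishes existence and does not give an efficient algorithm. It also does not cover $n\le3$, where the dimension count in Lemma 7 fails. Future work concerns these dimensions and the computation of navigation pairs by sum-of-squares programming.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[2] M. F. Reis, A. P. Aguiar and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[3] P. Braun and C. M. Kellett, "Comment on 'Stabilization with guaranteed safety using control Lyapunov–barrier function'," *Automatica*, vol. 122, 2020.

[4] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

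[5] T. Quartz, M. Fitzsimmons and J. Liu, "A converse control Lyapunov theorem for joint safety and stability," arXiv:2509.12182, 2025.

[6] B. Wang and M. Krstić, "Construction of control Lyapunov-barrier functions from CLF-CBF pairs," arXiv:2609.11746, 2026.

[7] H. Wang, K. Margellos and A. Papachristodoulou, "Safe and stable filter design using a relaxed compatibility control barrier–Lyapunov condition," arXiv:2407.00414, 2024.

[8] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[9] D. E. Koditschek, "The application of total energy as a Lyapunov function for mechanical control systems," *Contemp. Math.*, vol. 97, 1989.

[10] T. Tsuzuki, K. Kuwada and Y. Yamashita, "Searching for control Lyapunov-Morse functions using genetic programming for global asymptotic stabilization of nonlinear systems," *Proc. IEEE Conf. Decision and Control*, 2006.

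[11] L. Rifford, "The stabilization problem: AGAS and SRS feedbacks," in *Optimal Control, Stabilization and Nonsmooth Analysis*, Springer, 2004.

[12] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems Control Lett.*, vol. 42, 2001.

[13] J. Moyalan, S. S. K. S. Narayanan and U. Vaidya, "Control density function for robust safety and convergence," arXiv:2407.05133, 2024.

[14] K. Elamvazhuthi, "Noise-induced navigation in non-convex domains and compact manifolds," arXiv:2610.10949, 2026.

[15] K. J. Åström, J. Aracil and F. Gordillo, "A family of smooth controllers for swinging up a pendulum," *Automatica*, vol. 44, 2008.

[16] J. Milnor, *Lectures on the h-Cobordism Theorem*, Princeton University Press, 1965.

[17] C. Conley, *Isolated Invariant Sets and the Morse Index*, American Mathematical Society, 1978.

[18] A. Fathi and P. Pageault, "Smoothing Lyapunov functions," *Trans. Amer. Math. Soc.*, vol. 371, 2019.

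[19] M. Heymann, "Comments 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Automat. Control*, vol. 13, 1968.

[20] A. Isidori, *Nonlinear Control Systems*, 3rd ed., Springer, 1995.

[21] E. D. Sontag, "Universal nonsingular controls," *Systems Control Lett.*, vol. 19, 1992.

[22] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[23] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, vol. 28, 1978.

[24] H. J. Sussmann and V. Jurdjevic, "Controllability of nonlinear systems," *J. Differential Equations*, vol. 12, 1972.

[25] B. Bonnard, "Contrôlabilité des systèmes non linéaires," *C. R. Acad. Sci. Paris, Sér. I*, vol. 292, 1981.
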